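# Tight bounds on polynomial complementarity equations for proper cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lyapunov rank of a proper cone in $\mathbb{R}^n$ counts the independent bilinear equations that follow from complementary slackness, and Orlitzky proved that the Lorentz cone maximizes it. Many cones have too few bilinear equations to form a square system. One must then go to higher degrees, where the automorphism group no longer does the counting. We solve the extremal problem in all degrees at once. Let $n\ge3$ and $p,q\ge1$. Up to isomorphism, the Lorentz cone is the only proper cone with the greatest number of independent equations of degree $p$ in the primal variable and degree $q$ in the dual variable. No other proper cone has more than the product of a Lorentz cone with a half-line, and no polyhedral one has more than the orthant.

## 1 Preliminaries

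Rudolf, Noyan, Papp, and Alizadeh [18] asked how many equations are concealed in the complementary slackness condition of a cone program. Let $K$ be a *proper* cone in $\mathbb{R}^n$: closed, convex, pointed, and with nonempty interior. If $K^*$ is its dual, then optimal pairs are sought in the *complementarity set*

$$C(K):=\{(x,s)\in K\times K^* \mid \langle x,s\rangle=0\}.$$

This is a topological manifold of dimension $n$ in $\mathbb{R}^{2n}$, so one hopes to trade the single equation $\langle x,s\rangle=0$ for $n$ of them. With the $n$ linear feasibility constraints, these would form a square system for Newton's method.

Attention has centered on bilinear equations. The number of independent ones is the *Lyapunov rank* $\beta(K)$, which is also the dimension of the automorphism group of $K$. Gowda and Tao [4] bounded it by $n^2-n$ for $n\ge2$, and by $n$ for polyhedral cones. After an improvement by Orlitzky and Gowda [16], Orlitzky [14] obtained the tight bound $(n^2-n)/2+1$, attained by the Lorentz cone

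$$\mathcal{L}^n_+:=\{(t,y)\in\mathbb{R}\times\mathbb{R}^{n-1}\mid \|y\|\le t\}.$$

That inequality also occurs in Isaev's work on hyperbolic manifolds [7]. More recent papers study which symmetric cones are identified by their rank [15], and local equations for the copositive complementarity set [9].

We remove the restriction on the degree. A *form of bidegree $(p,q)$* is a polynomial $f(x,s)$ that is homogeneous of degree $p$ in $x$ and of degree $q$ in $s$. Define

$$\beta_{p,q}(K):=\dim\{\text{forms of bidegree }(p,q)\text{ that vanish on }C(K)\},$$

so that $\beta_{1,1}=\beta$. These numbers account for every polynomial equation on $C(K)$. Indeed, $x$ and $s$ can be scaled independently, so a polynomial vanishes on $C(K)$ only if each of its bihomogeneous parts does.

It is easier to count the forms that survive. For $X\subseteq\mathbb{C}^n\times\mathbb{C}^n$, let $h_X(p,q)$ be the dimension of the space of restrictions to $X$ of complex forms of bidegree $(p,q)$. For real $X$, real forms give the same number. Define $h_Y(p)$ similarly for $Y\subseteq\mathbb{C}^n$, and abbreviate $h_K:=h_{C(K)}$. Put

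$$P_m(d):=\binom{m+d-1}{m-1},\qquad H_m(d):=P_m(d)-P_m(d-2),$$

with $P_m(d)=0$ for $d<0$. Thus $P_m(d)$ counts the forms of degree $d$ in $m$ variables, and

$$\beta_{p,q}(K)=P_n(p)P_n(q)-h_K(p,q).$$

Since $C(K)$ contains $K\times\{0\}$ and $\{0\}\times K^*$, we have $h_K(d,0)=h_K(0,d)=P_n(d)$. For $m\ge2$, Pascal's rule gives

$$
\begin{aligned}
P_m(d)&=P_m(d-1)+P_{m-1}(d),\\
H_m(d)&=H_m(d-1)+H_{m-1}(d)=P_{m-1}(d)+P_{m-1}(d-1).
\end{aligned}\tag{1}
$$

**Proposition 1.** *The function $h_K$ is invariant under linear isomorphisms of the proper cone $K$, and*

$$h_{K\times\mathbb{R}_+}(p,q)=\sum_{a=0}^{p}h_K(a,q)+\sum_{b=0}^{q-1}h_K(p,b).$$

*Proof.* If $A$ is invertible, then $(x,s)\mapsto(Ax,A^{-T}s)$ carries $C(K)$ onto $C(AK)$. Next, $C(K\times\mathbb{R}_+)=C(K)\times C(\mathbb{R}_+)$. The polynomial functions on a product of sets are the tensor product of those on the factors. On $C(\mathbb{R}_+)=\{(t,u)\ge0\mid tu=0\}$ they have the basis $1,t,t^2,\ldots,u,u^2,\ldots$ ☐

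We say that a cone *is Lorentz* if it is linearly isomorphic to a Lorentz cone. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb{C}^n$.

## 2 Motivation and background results

Let $K$ be proper, $n\ge3$, and $p,q\ge1$. We will prove that

$$\beta_{p,q}(K)\le\beta_{p,q}(\mathcal{L}^n_+)=P_n(p)P_n(q)-H_n(p+q),$$

and that every $K$ that is not Lorentz falls short of this bound by at least

$$G_n(p,q):=H_n(p+q-1)-P_{n-1}(p-1)-P_{n-1}(q-1).$$

The shortfall of $\mathcal{L}^{n-1}_+\times\mathbb{R}_+$ is exactly $G_n(p,q)$. When $p=q=1$, the first bound is Orlitzky's theorem. The gap in that case can also be extracted from his argument and the classical gap among subgroups of the orthogonal group [11]. We know of no earlier tight bounds in the other bidegrees.

The cone that started the subject shows why higher degrees matter.

**Example 1.** Let $K$ be the cone of nonnegative univariate polynomials of degree at most an even number $d\ge4$, so that $n=d+1$. Rudolf et al. [18] found that $\beta(K)=4$, regardless of $d$. Consider the Bezoutian

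$$B_x(t,u):=\frac{x(t)x'(u)-x'(t)x(u)}{t-u},$$

which has degree less than $d$ in each variable. Its coefficients are familiar as vector fields tangent to the discriminant (compare [19]).

Every $s\in K^*$ is a nonnegative combination of point evaluations and the coefficient of $t^d$. If $(x,s)\in C(K)$, then the points with positive weight are multiple roots of $x$. Hence $\langle B_x(\cdot,u),s\rangle=0$ identically in $u$. This gives $d$ equations of bidegree $(2,1)$, and $\langle x,s\rangle=0$ is the $n$th equation.

Suppose that $x$ has degree $d$, that its only multiple complex roots are real double roots $t_1,\ldots,t_r$, and that $s$ has a weight $w_i>0$ at each of them. The Bezout matrix then has rank $d-r$, so the derivative of our system in $s$ has rank $n-r$. The combination of the equations given by $u=t_i$ has derivative zero in $s$, and its derivative in $x$ is $\dot x\mapsto-w_ix''(t_i)\dot x(t_i)$. The Jacobian therefore has full rank $n$ at such a pair.

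Orlitzky's proof compares the stabilizer of an interior point with an orthogonal group. That method cannot see equations of higher degree. For example, the cone $\{\|y\|_4\le t\}$ in dimension $n\ge3$ has only finitely many automorphisms up to scaling [8]. Yet all of the forms $y_i^3s_k-y_k^3s_i$ vanish on its complementarity set.

We use a different feature of the Lorentz cone. A line through a convex body meets the boundary twice, and an ellipsoid is the only body whose boundary has algebraic degree two. To exploit this, we cut the complementarity set with hyperplanes, as Castelnuovo did to bound the genus of a curve [5]. The cut $\langle a,s\rangle=0$ retains the points $x$ on the shadow boundary of $K$ when it is lit from $a$. Repeated cuts produce what algebraic geometers call polar varieties [17].

The shadow boundaries of the Lorentz cone are flat. Every other proper cone of dimension at least four has a bent one, and a bent closed curve crosses some plane four times. This is the source of the gap.

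Besides elementary dimension theory for algebraic and semialgebraic sets [2, 6], we rely on five known results. A *convex body* is a compact convex set with nonempty interior.

**Theorem 1** (Moreau [12])**.** *If $\Pi_K$ is the nearest-point projection onto a closed convex cone $K$, then $z\mapsto(\Pi_Kz,\Pi_Kz-z)$ is a homeomorphism from $\mathbb{R}^n$ onto $C(K)$.*

**Theorem 2** (Chevalley; see [6], Lecture 3)**.** *The image of a constructible subset of $\mathbb{C}^m$ under a coordinate projection is constructible.*

**Theorem 3** (Blaschke and Marchaud; see [10, 21])**.** *Let $B\subseteq\mathbb{R}^3$ be a convex body. If, for every direction, some affine projection along that direction onto a plane maps $B$ into itself, then $B$ is an ellipsoid.*

**Theorem 4** (see [3, 21])**.** *Let $K\subseteq\mathbb{R}^n$ be proper and $3\le m\le n$. If $K\cap W$ is Lorentz for every $m$-dimensional subspace $W$ meeting $\operatorname{int}(K)$, then $K$ is Lorentz. Dually, $K$ is Lorentz if its image in $\mathbb{R}^n/N$ is Lorentz for every subspace $N$ of codimension $m$ with $N\cap K=\{0\}$.*

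This is the conic form of the fact that a convex body whose plane sections are ellipses is an ellipsoid.

**Theorem 5** (Zalgaller [22]; see [20], Section 2.3)**.** *Let $B\subseteq\mathbb{R}^n$ be a convex body and $1\le j<n$. For almost every $j$-dimensional subspace $N$, no supporting hyperplane parallel to $N$ contains two distinct points of $B$ whose difference lies in $N$.*

## 3 Main results

We begin with a routine observation, which shows that Example 1 is no accident.

**Proposition 2.** *A proper cone $K\subseteq\mathbb{R}^n$ is semialgebraic if and only if there are $n$ real polynomials that vanish on $C(K)$ and whose Jacobian has rank $n$ on a dense subset of $C(K)$.*

*Proof.* Suppose that $K$ is semialgebraic. Then so is $C(K)$, and by Theorem 1 its Zariski closure has pure dimension $n$. On each component, choose a point of $C(K)$ at which the closure is smooth. Real generators of the ideal have a Jacobian of rank $n$ at these points, and so do $n$ generic linear combinations of the generators. The locus where the rank of these combinations drops contains no component. It therefore meets $C(K)$ in a nowhere dense set.

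Conversely, given $n$ such polynomials, let $A$ be the closure of the set of their real common zeros of rank $n$. It is semialgebraic, has dimension at most $n$, and contains $C(K)$. Its fiber over each $x\in\partial K$ contains a ray, so $\partial K$ lies in a semialgebraic set of dimension less than $n$, and hence in an algebraic hypersurface. The cone is then the closure of a union of components of the complement of that hypersurface. ☐

**Lemma 1.** *Let $K\subseteq\mathbb{R}^n$ be proper, with $n\ge2$. The Zariski closure of $\partial K$ is either $\mathbb{C}^n$ or a hypersurface of degree $d\ge2$, and $d=2$ only if $K$ is Lorentz. Consequently $h_{\partial K}(p)\ge H_n(p)$. If $K$ is not Lorentz, then*

$$h_{\partial K}(p)\ge H_n(p)+P_{n-1}(p-2).$$

*Proof.* The boundary is a topological manifold of dimension $n-1$, so no open piece of it lies in a variety of smaller dimension. Its closure, if not $\mathbb{C}^n$, is thus a hypersurface. The ideal of that hypersurface is generated by a real form $f$ of some degree $d$, and $h_{\partial K}(p)=P_n(p)-P_n(p-d)$.

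Choose $e\in\operatorname{int}(K)$ with $f(e)>0$, changing the sign of $f$ if necessary, and choose a compact base $B$ of $K$ through $e$. For any nonzero $v$ parallel to $B$, the polynomial $t\mapsto f(e+tv)$ has a positive root and a negative root at the endpoints of a chord of $B$. Hence $d\ge2$. If $d=2$, then $f(v)<0$ for all such $v$, and $B$ is the ellipsoid defined by $f\ge0$ in its affine hull. The last inequality follows from $d\ge3$ and (1). ☐

We can now evaluate the two extremal cones.

**Proposition 3.** *If $p,q\ge1$, then*

$$
\begin{aligned}
h_{\mathcal{L}^n_+}(p,q)&=H_n(p+q)&&(n\ge2),\\
h_{\mathcal{L}^{n-1}_+\times\mathbb{R}_+}(p,q)&=H_n(p+q)+G_n(p,q)&&(n\ge3).
\end{aligned}
$$

*Proof.* Let $R=\operatorname{diag}(1,-1,\ldots,-1)$. The complementary pairs of nonzero vectors for $\mathcal{L}^n_+$ are the pairs $(x,\lambda Rx)$ with $0\ne x\in\partial\mathcal{L}^n_+$ and $\lambda>0$. The substitution $f\mapsto f(x,Rx)$ maps the forms of bidegree $(p,q)$ onto the forms of degree $p+q$. Of the latter, exactly the multiples of $\langle x,Rx\rangle$ vanish on the boundary. This proves the first formula.

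By Proposition 1 and (1), the second quantity equals

$$P_{n-1}(q)+\big[H_n(p+q)-H_n(q)\big]+P_{n-1}(p)+\big[H_n(p+q-1)-H_n(p)\big].$$

Now use $H_n(d)-P_{n-1}(d)=P_{n-1}(d-1)$. ☐

The next lemma is Castelnuovo's hyperplane inequality.

**Lemma 2.** *Let $X\subseteq\mathbb{C}^n\times\mathbb{C}^n$, and let $U$ be a real or complex vector space of linear forms in $s$ with no common zero on $X$. For every $\ell\in U$ outside finitely many proper subspaces,*

$$h_X(p,q)\ge h_X(p,q-1)+h_{X\cap\{\ell=0\}}(p,q)\qquad(p\ge0,\ q\ge1).$$

*The analogous statement holds for subsets of $\mathbb{C}^n$.*

*Proof.* Each irreducible component of the Zariski closure of $X$ meets $X$. The elements of $U$ that vanish on a given component therefore form a proper subspace. For any other $\ell$, multiplication by $\ell$ is injective on the polynomial functions on $X$. Its image lies in the kernel of restriction to $X\cap\{\ell=0\}$. ☐

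Until Theorem 8, fix a proper cone $K\subseteq\mathbb{R}^n$ with $n\ge3$. Let $Z$ be the Zariski closure, within $(\mathbb{C}^n\setminus\{0\})^2$, of the set of complementary pairs of nonzero vectors. Then $h_K(p,q)=h_Z(p,q)$ for $p,q\ge1$. We may also view $Z$ as a closed subvariety of $\mathbb{P}^{n-1}\times\mathbb{P}^{n-1}$, so its projections to the factors are closed.

For $N=\operatorname{span}(a_1,\ldots,a_j)$, set

$$Z(N):=\{(x,s)\in Z\mid \langle a_i,s\rangle=0\text{ for }i=1,\ldots,j\}.$$

The inequality $h_{Z(N)}(p,q)\ge k$ says that there exist $k$ points of $Z(N)$ whose evaluation functionals are independent. By Theorem 2, this is a constructible condition on $(a_1,\ldots,a_j)$. Hence $h_{Z(N)}(p,q)$ has a constant value $g_j(p,q)$ on a nonempty Zariski-open set of tuples. Almost every real $j$-dimensional subspace attains these generic values for all $p$ and $q$ simultaneously.

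Choose $a_1,\ldots,a_j$ generically, and then choose $a_{j+1}$ generically and in accordance with Lemma 2. This gives

$$g_j(p,q)\ge g_j(p,q-1)+g_{j+1}(p,q)\qquad(q\ge1).\tag{2}$$

**Lemma 3.** *Let $p,q\ge1$ and $c_j:=\binom{q-1+j}{j}$. Then*

$$h_K(p,q)\ge\sum_{j=0}^{n-3}c_j\,g_j(p,0)+c_{n-2}\,g_{n-2}(p,1).\tag{3}$$

*Moreover,*

$$\sum_{j=0}^{n-3}c_jH_{n-j}(p)+2c_{n-2}=H_n(p+q),\tag{4}$$

$$\sum_{j=0}^{n-3}c_jH_{n-j}(p-1)+c_{n-2}=H_n(p+q-1)-P_{n-1}(q-1).\tag{5}$$

*Proof.* Suppose that numbers $f_j(b)$ satisfy, for all $b\ge1$,

$$f_j(b)\ge f_j(b-1)+f_{j+1}(b)\quad(0\le j\le n-3),\qquad f_{n-2}(b)\ge t.$$

Then $f_j(q)\ge f_j(0)+\sum_{b=1}^qf_{j+1}(b)$. Iterate this, using $\sum_{b=1}^q\binom{b-1+j}{j}=\binom{q+j}{j+1}$, to obtain

$$f_0(q)\ge\sum_{j=0}^{n-3}c_jf_j(0)+c_{n-2}t.$$

Equality holds if all of the hypotheses are equalities.

For (3), take $f_j(b)=g_j(p,b)$ and $t=g_{n-2}(p,1)$, and apply (2). For (4), take $f_j(b)=H_{n-j}(p+b)$ and $t=2$. For (5), take $f_j(b)=H_{n-j}(p+b-1)-P_{n-1-j}(b-1)$ and $t=1$. In the last two cases the hypotheses are equalities by (1). ☐

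The terms of (3) have a geometric meaning. Let $N$ be a real subspace of dimension $j\le n-2$ with $N\cap K=\{0\}$. Such subspaces form a nonempty open set, and for each of them $N^\perp$ meets $\operatorname{int}(K^*)$. The quotient map $\pi:\mathbb{R}^n\to\mathbb{R}^n/N$ sends $K$ onto a proper cone. Define the *shadow boundary*

$$S(N):=\{x\in K\setminus\{0\}\mid \pi(x)\in\partial\,\pi(K)\}.$$

Each $x\in S(N)$ is orthogonal to some nonzero $s\in K^*\cap N^\perp$, and then $(x,s)\in Z(N)$. Forms on the quotient can also be pulled back along $\pi$. For almost every such $N$, Lemma 1 therefore gives

$$g_j(p,0)\ge h_{S(N)}(p)\ge h_{\partial\pi(K)}(p)\ge H_{n-j}(p).\tag{6}$$

**Lemma 4.** *If $p\ge1$, then $g_{n-2}(p,1)\ge2$. If in addition $K$ is not Lorentz, then $g_{n-2}(p,1)\ge3$.*

*Proof.* Take a generic real $N$ of dimension $n-2$ with $N\cap K=\{0\}$. The plane $N^\perp$ meets $\partial K^*$ in two rays, spanned by $s_1$ and $s_2$. Choose nonzero $x_i\in K$ with $\langle x_i,s_i\rangle=0$. Since $s_1+s_2\in\operatorname{int}(K^*)$, the vectors $x_1$ and $x_2$ are not proportional. The tensors $x_i^{\otimes p}\otimes s_i$ represent evaluation at $(x_i,s_i)$ and are independent, which proves the first claim.

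If $K$ is not Lorentz, then neither is $K^*$. By Lemma 1, the complexification of the generic plane $N^\perp$ meets the Zariski closure of $\partial K^*$ in a third line. This line is spanned by some $s_3=\alpha_1s_1+\alpha_2s_2$ with $\alpha_1\alpha_2\ne0$. The projection of $Z$ to the second factor is closed, so there is a pair $(x_3,s_3)\in Z(N)$.

Suppose that $\sum_i\lambda_ix_i^{\otimes p}\otimes s_i=0$. Then

$$\lambda_ix_i^{\otimes p}+\lambda_3\alpha_ix_3^{\otimes p}=0\qquad(i=1,2).$$

If $\lambda_3\ne0$, both $x_1$ and $x_2$ would be proportional to $x_3$. So all of the $\lambda_i$ vanish. ☐

**Theorem 6.** *If $K$ is a proper cone in $\mathbb{R}^n$, with $n\ge3$, and if $p,q\ge1$, then*

$$\beta_{p,q}(K)\le\binom{n+p-1}{p}\binom{n+q-1}{q}-\binom{n+p+q-1}{n-1}+\binom{n+p+q-3}{n-1}.$$

*For each such $(p,q)$, equality holds if and only if $K$ is Lorentz.*

*Proof.* Insert (6) and Lemma 4 into (3). By (4), we obtain $h_K(p,q)\ge H_n(p+q)$. If $K$ is not Lorentz, we obtain at least $c_{n-2}\ge1$ more. Lorentz cones attain equality by Propositions 1 and 3. ☐

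Setting $p=q=1$ gives a proof of the bound $(n^2-n)/2+1$ that uses no Lie groups. Summing over bidegrees gives the following.

**Corollary 1.** *For $n\ge3$ and $d\ge2$, the Lorentz cones are the only proper cones in $\mathbb{R}^n$ that maximize the number of linearly independent polynomials of degree at most $d$ vanishing on $C(K)$.*

To find the exact gap, we must improve the intermediate terms of (3). Fix $1\le j\le n-3$, and consider real subspaces $N\subseteq W$ of dimensions $j$ and $j+3$. Call the pair $(N,W)$ *admissible* if $N\cap K=\{0\}$ and $W$ meets $\operatorname{int}(K)$. This is an open condition. Call an admissible pair *flat* if some linear projection $Q:W\to W$ with kernel $N$ maps $K\cap W$ into $K$.

**Lemma 5.** *If $K$ is not Lorentz, then the admissible pairs that are not flat form a nonempty open set.*

*Proof.* Let flat pairs $(N_k,W_k)$, with projections $Q_k$, converge to an admissible pair $(N,W)$. Choose $e\in\operatorname{int}(K^*)\cap N^\perp$ and $e_k\in N_k^\perp$ with $e_k\to e$. For $x\in K\cap W_k$ we have $Q_kx\in K$ and $\langle Q_kx,e_k\rangle=\langle x,e_k\rangle$. Thus $\|Q_kx\|\le c\|x\|$ for all large $k$, with $c$ independent of $k$.

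For large $k$, the sets $K\cap W_k$ contain balls of $W_k$ with a fixed radius and bounded centers. The $Q_k$ are therefore uniformly bounded. Extend them by zero on $W_k^\perp$ and pass to a convergent subsequence. The limit restricts to a projection of $W$ with kernel $N$. It maps $\operatorname{int}(K)\cap W$, and hence $K\cap W$, into $K$. So $(N,W)$ is flat, which proves openness.

Now suppose that every admissible pair is flat. Let $W$ have dimension $j+3$ and meet $\operatorname{int}(K)$. Let $N_0\subseteq W$ have dimension $j-1$, with $N_0\cap K=\{0\}$. The image $J$ of $K\cap W$ in $W/N_0$ is a proper cone of dimension four. Choose a compact base $\{y\in J\mid\varphi(y)=1\}$.

Every line in $\ker\varphi$ has the form $N/N_0$ with $(N,W)$ admissible. The corresponding projection descends to $W/N_0$, preserves $\varphi$, and maps $J$ into itself. By Theorem 3, the base is an ellipsoid. Since $N_0$ was arbitrary, Theorem 4 shows that $K\cap W$ is Lorentz. Since $W$ was arbitrary, it then shows that $K$ is Lorentz. ☐

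**Lemma 6.** *If $K$ is not Lorentz and $1\le j\le n-3$, then for every $p\ge0$,*

$$g_j(p,0)\ge H_{n-j}(p)+H_{n-j}(p-1).$$

*Proof.* We first reduce to a curve. Consider the real flags

$$N\subseteq W_3\subseteq W_4\subseteq\cdots\subseteq W_{n-j}=\mathbb{R}^n,\qquad \dim N=j,\quad \dim W_m=j+m,$$

for which $(N,W_3)$ is admissible and not flat. By Lemma 5, they form a nonempty open set $\Omega$. Forgetting members of a flag is an open map. We may therefore choose a subspace $N$ that extends to a member of $\Omega$, satisfies (6), and satisfies the conclusion of Theorem 5 for the intersection of $K$ with the unit ball.

The last condition makes $\pi$ injective on $S:=S(N)$. Indeed, two points of $S$ with the same image lie in a common supporting hyperplane that contains $N$, and they can be scaled into the unit ball.

Now choose $W_{n-j-1},\ldots,W_3$ in that order, each of the form $W_{m-1}=W_m\cap\ker\ell$ with $\ell\in N^\perp$. At each stage, a nonempty open set of $\ell$ keeps the partial flag extendable to a member of $\Omega$. The forms in $N^\perp$ have no common zero on $S$, so Lemma 2 lets us also arrange that

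$$h_{S\cap W_m}(p)\ge h_{S\cap W_m}(p-1)+h_{S\cap W_{m-1}}(p)\qquad(p\ge1).$$

By (1), the numbers $H_m(p)+H_m(p-1)$ satisfy the same recurrence with equality. They equal $1$ when $p=0$, and they equal $4p$ when $m=3$ and $p\ge1$. It thus suffices to prove that $h_{S\cap W_3}(p)\ge4p$ for $p\ge1$.

Choose $e\in\operatorname{int}(K^*)\cap N^\perp$, and let

$$\Sigma:=\{x\in S\cap W_3\mid\langle x,e\rangle=1\}.$$

We have $\pi(K\cap W_3)=\pi(K)\cap\pi(W_3)$, and $\pi(W_3)$ meets the interior of $\pi(K)$. So $\pi$ maps the compact set $\Sigma$ bijectively onto the boundary of a planar convex body $B$, a base of $\pi(K\cap W_3)$. In particular, $\Sigma$ is a simple closed curve.

The span of $\Sigma$ has dimension at least four. Otherwise it would be a complement of $N$ in $W_3$. The projection onto it along $N$ would then map $K\cap W_3$ onto the convex cone generated by $\Sigma$, making $(N,W_3)$ flat. Thus $h_\Sigma(1)\ge4$.

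Take linearly independent points $y_1,\ldots,y_4$ in cyclic order on $\Sigma$. The real linear forms whose signs alternate on these points make up a nonempty open set. Choose one such form $\ell$ that also satisfies Lemma 2 for $\Sigma$. It has a zero $z_i$ on each of the four open arcs between consecutive $y_i$.

We claim that any three of the $z_i$ are linearly independent. If not, they are collinear, and their images are three distinct collinear points of $\partial B$. The segment joining the outer two images then lies in $\partial B$. The corresponding segment between two of the $z_i$ lies in $K\cap W_3$, and hence in $\Sigma$. It is an arc of $\Sigma$ joining two different $z_i$, so it contains some $y_k$. But $\ell$ vanishes on the whole segment, a contradiction.

By the claim, each $z_i$ is separated from the other three by a product of two linear forms. Multiplying by powers of $\langle x,e\rangle$ shows that the four points impose independent conditions in every degree $p\ge2$. Lemma 2 now gives $h_\Sigma(p)\ge h_\Sigma(p-1)+4$ for $p\ge2$. Hence $h_{S\cap W_3}(p)\ge h_\Sigma(p)\ge4p$. ☐

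**Theorem 7.** *Let $K$ be a proper cone in $\mathbb{R}^n$, with $n\ge3$, that is not Lorentz. For all $p,q\ge1$,*

$$\beta_{p,q}(K)\le\beta_{p,q}(\mathcal{L}^{n-1}_+\times\mathbb{R}_+)=\beta_{p,q}(\mathcal{L}^n_+)-G_n(p,q).$$

*Proof.* In (3), bound the term $j=0$ by Lemma 1, the terms $1\le j\le n-3$ by Lemma 6, and the last term by Lemma 4. This gives

$$h_K(p,q)\ge H_n(p)+P_{n-1}(p-2)+\sum_{j=1}^{n-3}c_j\big[H_{n-j}(p)+H_{n-j}(p-1)\big]+3c_{n-2}.$$

The right side is the sum of the left sides of (4) and (5), less

$$H_n(p-1)-P_{n-1}(p-2)=P_{n-1}(p-1).$$

It therefore equals $H_n(p+q)+G_n(p,q)$. Proposition 3 identifies this number with the value for $\mathcal{L}^{n-1}_+\times\mathbb{R}_+$. ☐

The Lyapunov rank is the first of the numbers $\beta_{p,q}$. At the other end, their growth is governed by the polar degrees. Suppose that $K$ is semialgebraic, so that $Z$ has dimension $n-2$ in $\mathbb{P}^{n-1}\times\mathbb{P}^{n-1}$. Let $\delta_j$ be the number of its points on $j$ generic hyperplanes in $s$ and $n-2-j$ generic hyperplanes in $x$. For the semidefinite cone, these numbers are the algebraic degrees of semidefinite programming [13], summed over the possible ranks.

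**Corollary 2.** *Let $K\subseteq\mathbb{R}^n$ be proper and semialgebraic, with $n\ge3$. If $K$ is Lorentz, then every $\delta_j$ equals two. Otherwise $\delta_0,\delta_{n-2}\ge3$, and $\delta_j\ge4$ for $0<j<n-2$.*

*Proof.* For a Lorentz cone, $Z$ is the graph of a linear map over a smooth quadric. For any other cone, the two extreme cases follow from Lemma 1 applied to $K$ and $K^*$.

Let $0<j<n-2$. For almost every $N$ of dimension $j$, the projection of $Z(N)$ to the first factor has dimension at most $n-2-j$. By Lemma 6, its Hilbert function is at least $(4+o(1))\,p^{n-2-j}/(n-2-j)!$. It therefore has dimension exactly $n-2-j$ and degree at least four. ☐

Finally, we extend the polyhedral bound of Gowda and Tao to every bidegree. The proof uses a rescaling familiar from the work of Benzécri [1].

**Theorem 8.** *Let $0\le k<n$, and suppose that a proper cone $K\subseteq\mathbb{R}^n$ has nested faces of dimensions $n,n-1,\ldots,n-k$. For all $p,q\ge1$,*

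$$\beta_{p,q}(K)\le\beta_{p,q}(\mathcal{L}^{n-k}_+\times\mathbb{R}^k_+).$$

*In particular, $\beta_{p,q}(K)\le\beta_{p,q}(\mathbb{R}^n_+)$ for every proper polyhedral cone. These bounds are attained.*

*Proof.* We induct on $k$. The case $k=0$ is Theorem 6 when $n\ge3$, and every proper cone of smaller dimension is Lorentz.

For $k\ge1$, let $F$ be the face of dimension $n-1$ in the chain. Choose coordinates $(y,\tau)$ in which $\tau\ge0$ on $K$, $F=K\cap\{\tau=0\}$, and $(0,1)\in K$. The cones

$$K_t:=\{(y,\tau)\mid(y,\tau/t)\in K\}\qquad(t\ge1)$$

are isomorphic to $K$ and decrease to $F\times\mathbb{R}_+$ as $t\to\infty$. Their nearest-point projections therefore converge pointwise. By Theorem 1, every point of $C(F\times\mathbb{R}_+)$ is a limit of points of $C(K_t)$.

Linear independence of finitely many evaluation functionals is an open condition. It follows that $h_K(p,q)\ge h_{F\times\mathbb{R}_+}(p,q)$. Apply the inductive hypothesis to $F$ and then use Proposition 1. The terms in which one degree is zero depend only on the dimension.

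A polyhedral cone satisfies the hypothesis with $k=n-1$, and $\mathcal{L}^{n-k}_+\times\mathbb{R}^k_+$ satisfies it with the given $k$. ☐
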